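# On the Optimality of Gap-Based Bounds for General Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large an instance-dependent lower bound on the number of arm pulls can be, for an arbitrary pure exploration problem and at a fixed error probability $\delta$. Rewards are Gaussian, or Bernoulli with means bounded away from zero and one. We introduce a gap-based complexity measure. For instances with a unique correct answer, it equals the optimal sample complexity up to constant factors whenever the alternatives constrain the direction of at most $\log(1/\delta)$ arms. This covers the adaptive detection of every class of signals with unknown signs. For every instance with a unique correct answer, we also show that the divergence-based bound $T^*\log(1/\delta)$ is tight to within a factor of order $\log(2+\min\{M/\log(1/\delta),\,T^*\})$, where $M$ is the number of arms. This factor is sharp in all three parameters. Thus the gap-based approach can be strictly stronger than the divergence-based approach, and we determine the largest improvement that any approach can achieve.

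**Keywords:** multi-armed bandits; pure exploration; information-theoretic lower bounds; change of measure; adaptive detection

## 1. Introduction

In a pure exploration problem, an agent pulls the arms of a multi-armed bandit until it can answer a question about their means. Examples include best-arm identification [1,2], coarse ranking [3], selecting the best set in a combinatorial family [4], and detecting a signal by adaptive sensing [5].

Lower bounds for these problems usually state that every reliable algorithm needs a certain number of pulls on a given instance. There are two main ways of proving them. The gap-based approach of Mannor and Tsitsiklis [1] controls a likelihood ratio along the sample path. The divergence-based approach of Kaufmann et al. [2] controls the expectation of its logarithm. The second has become standard, since it applies to any problem and is exact in great generality as $\delta\to0$ [6–8]. Truong and Scarlett [9] showed that the first can match it for many Bernoulli best-arm instances, and asked how far the gap-based approach extends to other rewards and other problems.

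We compare both approaches with the best lower bound that is true, for arbitrary problems and without letting $\delta\to0$. A gap-based argument attains that bound, up to constants, on a large class of problems. The divergence-based argument can miss it by a logarithmic factor, and never misses it by more. Section 2 states the results, and Sections 3 and 4 prove them.

## 2. Overview of Results

### 2.1. Problem Setup

We work in the following setting:

- There are $M$ arms with independent rewards and means in an interval $I$. Either the rewards are unit-variance Gaussian and $I=[0,1]$, or they are Bernoulli and $I=[a,1-a]$ for a fixed $a\in(0,1/2)$. We write $b$ for half the length of $I$.
- A *problem* consists of a set of instances $\mathcal P\subseteq I^M$, a countable set of answers, and a non-empty set $\mathcal A(\mathbf q)$ of correct answers for each $\mathbf q\in\mathcal P$. No further structure is assumed.
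- An algorithm pulls arms adaptively, possibly at random, and may stop with an answer $\hat A$. It pulls arm $i$ a total of $T_i$ times, and $T=\sum_iT_i$.
- An algorithm is *$\delta$-correct* if $\mathbb P_{\mathbf q}[T<\infty,\ \hat A\notin\mathcal A(\mathbf q)]\le\delta$ for all $\mathbf q\in\mathcal P$.

The quantity of interest is

$$V(\mathbf p,\delta):=\inf\big\{\mathbb E_{\mathbf p}[T]:\text{the algorithm is }\delta\text{-correct}\big\}.\tag{1}$$

By definition, this is the largest lower bound at $\mathbf p$ that holds for all $\delta$-correct algorithms. The algorithm in (1) may be tuned to $\mathbf p$, but must be $\delta$-correct on every instance.

One may also require termination on every instance, as in the PAC setting. Our lower bounds then remain valid. Our upper bounds hold with $\delta/2$ in place of $\delta$, by alternating pulls with any terminating $\delta/2$-correct algorithm.

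Throughout, $0<\delta\le1/16$ and $\ell:=\log(1/\delta)$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $a$. For a fixed instance $\mathbf p$, the *gaps* of another instance $\mathbf q$ are

$$\Delta_i=\Delta_i(\mathbf q):=|q_i-p_i|\le1,$$

and in both reward models

$$\Delta_i^2/2\le\mathrm{KL}(p_i,q_i)\le C\Delta_i^2.\tag{2}$$

When $\mathbf p$ has a unique correct answer, $\mathrm{Alt}(\mathbf p)$ denotes the set of instances for which that answer is wrong. We assume that this set is non-empty.

### 2.2. Existing Bounds

Suppose that $\mathbf p$ has a unique correct answer. Optimizing the divergence-based argument over all alternatives gives [6,7]

$$V(\mathbf p,\delta)\ge T^*\log\frac1{2.4\delta},\qquad \frac1{T^*}:=\sup_{\mathbf w}\inf_{\mathbf q\in\mathrm{Alt}(\mathbf p)}\sum_iw_i\,\mathrm{KL}(p_i,q_i),\tag{3}$$

where $\mathbf w$ ranges over probability vectors. This game goes back to Chernoff [10]. For best-arm identification in our Bernoulli model, the gap-based bound of [9] recovers the divergence-based bound of [2] up to constants.

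At a fixed $\delta$, the general upper bounds are far from (3). Their overhead relative to $T^*$ is polynomial in $M$ in the worst case, arising from a dimension term or from a union bound over the answers [4,11]. For certain problems involving the Euclidean norm, sampling random arms at several depths reduces the overhead to polylogarithmic factors [4,12]. To our knowledge, it was not known whether this is possible for every problem, or what overhead is necessary.

A different line of work averages the cost over relabelings of the arms, and so also charges for finding out which arm is which [13]. For best-arm identification, that benchmark was recently determined in [14,15]. It can exceed (1), and the two coincide when all entries of $\mathbf p$ are equal.

### 2.3. Our Results and Discussion

Define

$$\psi(x):=\min\{x^2,x\},\qquad x\ge0.$$

A *design* is a random pair $(A,\mathbf N)$ with $A\in\mathcal A(\mathbf p)$ and $\mathbf N\in[0,\infty)^M$. It has *level* $\eta$ if

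$$\mathbb E\Big[\mathbf 1\{A\notin\mathcal A(\mathbf q)\}\exp\Big(-\sum_i\psi\big(N_i\Delta_i(\mathbf q)^2\big)\Big)\Big]\le\eta\qquad\text{for all }\mathbf q\in\mathcal P.\tag{4}$$

The *gap complexity* $G(\mathbf p,\eta)$ is the infimum of $\mathbb E\sum_iN_i$ over designs of level $\eta$. This is a linear program in the law of $(A,\mathbf N)$, involving neither rewards nor adaptivity.

One more parameter measures how much the directions of the changes matter. For $\mathbf v\in\mathbb R^M$ and $J\subseteq[M]$, the *cube* $(\mathbf v,J)$ has vertices

$$(p_i+\sigma_iv_i)_{i\in[M]},\qquad\sigma\in\{-1,1\}^M,\quad\sigma_i=1\text{ for }i\in J.$$

The cube *covers* $\mathbf q$ if the following hold:

- $|v_i|\le\Delta_i(\mathbf q)$ for all $i$;
- every vertex lies in $\mathcal P$;
- every answer in $\mathcal A(\mathbf p)\setminus\mathcal A(\mathbf q)$ is wrong at every vertex.

The *rigidity* $r$ is the least integer such that every $\mathbf q\in\mathcal P$ is covered by a cube with $|J|\le r$. Taking $\mathbf v=\mathbf q-\mathbf p$ and $J=[M]$ shows that $r\le M$.

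**Theorem 1.** *For every problem and every $\mathbf p\in\mathcal P$,*

$$\frac{c\,G(\mathbf p,\delta^{1/4})}{\log(2+r/\ell)}\le V(\mathbf p,\delta)\le C\,G(\mathbf p,\delta).\tag{5}$$

*If $\mathbf p$ has a unique correct answer, then $\delta^{1/4}$ can be replaced by $\delta$. If in addition $r\le\ell$, then*

$$V(\mathbf p,\delta)\asymp G(\mathbf p,\delta).$$

Since $\ell>2$, the last statement applies at every confidence level to two rather different classes of instances with a unique correct answer:

- In best-arm identification, top-$k$ selection, coarse ranking and sorting with $\mathcal P=I^M$, an error is witnessed by one pair of arms. Hence $r\le2$.
- If $\mathrm{Alt}(\mathbf p)$ is preserved by reflecting any coordinate about $p_i$, then $r=0$. This is the detection of an arbitrary class of signals with unknown signs, with no restriction on their supports or magnitudes.

At constant confidence, the gap complexity has a simple form. Let $\mu$ range over finitely supported distributions on $\mathrm{Alt}(\mathbf p)$. By (2) and the minimax theorem, $1/T^*\asymp\inf_\mu\max_i\mathbb E_\mu[\Delta_i^2]$. Replacing the second moment by the *weak* second moment, define

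$$\frac1W:=\inf_\mu\,\max_i\,\sup_{u>0}\,u^2\,\mu[\Delta_i\ge u].$$

**Corollary 1.** *If $\mathbf p$ has a unique correct answer, then $W/4\le G(\mathbf p,\delta)\le8W\ell$. In particular, $V(\mathbf p,1/16)\asymp W$ when $r\le2$.*

The next result bounds what the divergence-based approach can lose. It makes no assumption on the rigidity.

**Theorem 2.** *For every problem and every $\mathbf p$ with a unique correct answer,*

$$c\,T^*\ell\le V(\mathbf p,\delta)\le C\,T^*\ell\,\log\Big(2+\min\Big\{\frac M\ell,\,T^*\Big\}\Big).\tag{6}$$

The logarithmic factors in (5) and (6) are both necessary.

**Theorem 3.** *Let $\mathcal P=I^M$ and $\mathbf p=(1/2,\dots,1/2)$.*

*(i) Let $0<\rho\le b\sqrt M$. For the problem of deciding whether $\|\mathbf q-\mathbf p\|_2\ge\rho$, we have $T^*\asymp M/\rho^2$ and*

$$V(\mathbf p,\delta)\asymp T^*\ell\,\log\Big(2+\min\Big\{\frac M\ell,\,T^*\Big\}\Big).$$

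*(ii) If $\delta\le1/M$, there are two decision problems whose alternatives have the same set of gap vectors, such that $V(\mathbf p,\delta)\asymp M\ell$ for one and $V(\mathbf p,\delta)\asymp M\ell\log(2+M/\ell)$ for the other.*

By Theorem 2 and part (i), the bound (3) is tight up to constants for all $M$-armed problems precisely when $\ell=\Omega(M)$. By part (ii), no function of the gaps alone determines $V$ up to constants for every problem.

The loss in (3) also occurs in ranking, the direction suggested in [9]. Let $\pi_{\mathbf q}(i)$ be the rank of arm $i$ under $\mathbf q$, with ties broken by index.

**Corollary 2.** *Let $M\ge12$, $\mathcal P=I^M$ and $p_i=\frac12+b(\frac12-\frac iM)$. For the problem of deciding whether the Spearman distance $\sum_i(\pi_{\mathbf q}(i)-i)^2$ is at least $(M/24)^2$, we have $T^*\asymp M$ and $V(\mathbf p,\delta)\asymp M\ell\log(2+M/\ell)$.*

Both corollaries are proved in Appendix C.

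## 3. Proof of Theorem 1

Steps 1–3 prove the lower bound, and Step 4 proves the upper bound. Appendix D discusses the origins of the techniques. The functions $\psi(x)$ and $\psi(x)/x$ are non-decreasing, and $\psi(x)/x^2$ is non-increasing. Hence, for $x,y\ge0$ and $k\ge1$,

$$\psi(x+y)\ge\psi(x)+\psi(y),\qquad k\psi(x)\le\psi(kx)\le k^2\psi(x).\tag{7}$$

### Step 1: Defining a Mixture Hypothesis

Fix a $\delta$-correct algorithm with $\mathbb E_{\mathbf p}[T]<\infty$. Fix also $\mathbf q\in\mathcal P$, and a cube $(\mathbf v,J)$ with $|J|\le r$ that covers it. Let $\mathbb Q$ be the law of the experiment when the instance is a uniformly random vertex of the cube, and define

$$B:=\big\{T<\infty,\ \hat A\in\mathcal A(\mathbf p)\setminus\mathcal A(\mathbf q)\big\}.$$

This event is an error at every vertex, so $\mathbb Q[B]\le\delta$.

### Step 2: Bounding the Likelihood Ratio

We may regard each reward as a function of a latent observation that the algorithm does not see. The following proposition is the main technical step. It says that an arm with a random sign costs only $\psi(tv_i^2)$, simultaneously for all sample sizes $t$.

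**Proposition 1.** *There is a constant $\kappa\ge1$, depending only on $a$, such that the following holds. The rewards of each arm $i$ can be generated from latent observations that are i.i.d. given its mean. Let $L_i(t)$ be the likelihood ratio of $\mathbb Q$ to $\mathbb P_{\mathbf p}$ for the first $t$ of these. There is a non-negative $\mathbb P_{\mathbf p}$-martingale $Z_i(t)$, adapted to them and with $Z_i(0)=1$, such that for all $t$,*

$$L_i(t)Z_i(t)\ge\begin{cases}\exp\big(-2\kappa\,\psi(tv_i^2)\big),&i\notin J,\\ \exp\big(-2\kappa\,tv_i^2\big),&i\in J.\end{cases}$$

**Proof.** See Appendix A. □

Put $L:=\prod_iL_i(T_i)$ and $Z:=\prod_iZ_i(T_i)$. The signs are independent, so $L$ is the likelihood ratio of the whole latent history. Therefore $\mathbb E_{\mathbf p}[\mathbf 1_BL]=\mathbb Q[B]\le\delta$.

Each pull advances one of the martingales $Z_i$, chosen on the basis of the past. Their running product is thus a non-negative martingale, and $\mathbb E_{\mathbf p}[Z]\le1$ by Fatou's lemma. The Cauchy–Schwarz inequality now gives $\mathbb E_{\mathbf p}[\mathbf 1_B\sqrt{LZ}]\le\sqrt\delta$.

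Let $A:=\hat A$ if $\hat A\in\mathcal A(\mathbf p)$, and otherwise let $A$ be a fixed element of $\mathcal A(\mathbf p)$. The second case has probability at most $\delta$. Using Proposition 1 and $|v_i|\le\Delta_i$, we obtain

$$\mathbb E_{\mathbf p}\Big[\mathbf 1\{A\notin\mathcal A(\mathbf q)\}\exp\Big(-\kappa\sum_{i\notin J}\psi(T_i\Delta_i^2)-\kappa\sum_{i\in J}T_i\Delta_i^2\Big)\Big]\le\sqrt\delta+\delta\le\delta^{3/8},\tag{8}$$

where the last step uses $\delta\le1/16$. The law of $(A,T_1,\dots,T_M)$ under $\mathbb P_{\mathbf p}$ does not depend on $\mathbf q$.

### Step 3: Converting the Algorithm into a Design

The linear terms in (8) are handled by enlarging the sample sizes at random.

**Lemma 1.** *Let $R\ge1$, let $U$ be uniform on $(0,1)$, and put $\xi:=\min\{1/U,R\}$. Then $\xi\ge1$, $\mathbb E[\xi]=1+\log R$, and*

$$\mathbb E\big[e^{-\psi(x\xi)}\big]\le e^{-x/2+1/(2R)}\qquad\text{for all }x\ge0.$$

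**Proof.** We have $\mathbb E[\xi]=1+\int_1^Ry^{-1}dy$. If $x\ge1$, then $\psi(x\xi)\ge x$. If $1/R\le x<1$, then $x\xi\ge1$ with probability $x$, so the expectation is at most $1-(1-e^{-1})x\le e^{-x/2}$. If $x<1/R$, the claimed bound exceeds one. □

Take $R:=\max\{1,4r/\ell\}$. Let $\xi_1,\dots,\xi_M$ be independent copies of $\xi$, also independent of the algorithm, and set $N_i:=2\kappa T_i\xi_i$.

Condition on the run of the algorithm. For $i\notin J$, (7) gives $\psi(N_i\Delta_i^2)\ge\kappa\psi(T_i\Delta_i^2)$. For $i\in J$, apply Lemma 1 with $x=2\kappa T_i\Delta_i^2$. By (8), the left side of (4) is at most

$$e^{r/(2R)}\delta^{3/8}\le e^{\ell/8}\delta^{3/8}=\delta^{1/4}.$$

This holds for every $\mathbf q$, so $(A,\mathbf N)$ has level $\delta^{1/4}$. Hence

$$G(\mathbf p,\delta^{1/4})\le2\kappa(1+\log R)\,\mathbb E_{\mathbf p}[T],$$

which is the lower bound in (5).

If the correct answer at $\mathbf p$ is unique, then $A$ is constant in every design. By (7), the sum of four independent copies of a design of level $\delta^{1/4}$ has level $\delta$. Thus $G(\mathbf p,\delta)\le4G(\mathbf p,\delta^{1/4})$.

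### Step 4: Converting a Design into an Algorithm

We *check arm $i$ at depth $D$* as follows. If $D<1$, the check passes without any pulls. Otherwise, for $j=1,2,\dots$, take $\lceil32jD\rceil$ fresh rewards, and pass as soon as the mean of a batch is within $1/(2\sqrt D)$ of $p_i$. A check that never passes runs forever.

In both reward models, a mean of $n$ rewards deviates from its expectation by at least $y$ with probability at most $2e^{-ny^2/2}$. This has two consequences:

- If the true mean is $p_i$, each batch fails with probability at most $2e^{-4}$. The expected number of pulls is at most $\sum_{j\ge1}33jD(2e^{-4})^{j-1}\le36D$.
- Suppose that the true mean is $q_i$ and $x:=D\Delta_i^2\ge1$. Then $D\ge1$, and passing requires a deviation of at least $\Delta_i/2$. This has probability at most $\sum_{j\ge1}2e^{-4jx}\le e^{-x}$.

Given a design of level $\delta$, the algorithm draws $(A,\mathbf N)$ and independent uniform variables $U_i$. It checks each arm $i$ at depth $D_i:=2N_i/\sqrt{U_i}$, and outputs $A$ once all checks have passed. Since $\mathbb E[D_i]=4\mathbb E[N_i]$, we have $\mathbb E_{\mathbf p}[T]\le144\,\mathbb E\sum_iN_i$.

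To prove correctness under $\mathbf q$, condition on $(A,\mathbf N)$ and put $y_i:=2N_i\Delta_i^2$. If $y_i\ge1$, arm $i$ passes with probability at most $e^{-y_i}$. If $y_i<1$, then $D_i\Delta_i^2\ge1$ with probability $y_i^2$, so it passes with probability at most $1-(1-e^{-1})y_i^2$. In both cases the probability is at most

$$e^{-\psi(y_i)/2}\le e^{-\psi(N_i\Delta_i^2)}.$$

The checks are conditionally independent, so (4) bounds the error probability by $\delta$. This completes the proof.

## 4. Proofs of Theorems 2 and 3

### 4.1. Proof of Theorem 2

The lower bound is (3). It also follows from (8) with $J=[M]$, together with Jensen's inequality and (2).

For the upper bound, assume that $T^*<\infty$. By (2), there are a probability vector $\mathbf w$ and a number $\Gamma\le CT^*$ such that $\sum_iw_i\Delta_i^2\ge1/\Gamma$ on $\mathrm{Alt}(\mathbf p)$. Necessarily $\Gamma\ge1$. Put $\tau_i:=3\Gamma\ell w_i$ and $x_i:=\tau_i\Delta_i^2$, so that $\sum_ix_i\ge3\ell$ for every alternative. We construct two designs of level $\delta$.

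*First design.* Let $N_i:=\tau_i\xi_i$, with independent $\xi_i$ as in Lemma 1 and $R:=\max\{1,M/\ell\}$. The left side of (4) is at most $e^{-3\ell/2+M/(2R)}\le\delta$. The cost is $3\Gamma\ell(1+\log R)$.

*Second design.* With independent uniform variables $U_i$, let

$$N_i:=\tau_i+\min\{\tau_i/U_i,\,3\Gamma\}\,\mathbf 1\{U_i\le\tau_i\}.$$

Then

$$\mathbb E[N_i]\le\tau_i+\int_0^{3\Gamma}\frac{\tau_i}{\max\{1,y\}}\,dy=\tau_i\big(2+\log(3\Gamma)\big).$$

The arms with $\Delta_i^2<1/(3\Gamma)$ contribute at most $\ell$ to $\sum_ix_i$. Consider any other arm. If $x_i\ge1$, then $\psi(N_i\Delta_i^2)\ge x_i$. If $x_i<1$, then $U_i\le x_i$ implies $N_i\Delta_i^2\ge1$. Either way, $\mathbb E[e^{-\psi(N_i\Delta_i^2)}]\le e^{-x_i/2}$, so the left side of (4) is at most $e^{-(3\ell-\ell)/2}=\delta$.

Applying Theorem 1 to the cheaper of the two designs gives (6).

### 4.2. Proof of Theorem 3

The next lemma says that a design must pay separately for each level of sparsity.

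**Lemma 2.** *Let $\rho>0$, let $\mathcal K$ be the set of powers of two in $[\max\{\ell,\rho^2/b^2\},\,M/2]$, and let $m:=|\mathcal K|$. There is a family $\mathcal F$ of at most $65M^2/\delta$ subsets of $[M]$, with sizes in $\mathcal K$, such that the following holds. If a random vector $\mathbf N\ge0$ satisfies*

$$\mathbb E\exp\Big(-\sum_{i\in S}\psi\big(N_i\rho^2/|S|\big)\Big)\le\delta\qquad\text{for all }S\in\mathcal F,\tag{9}$$

*then $\mathbb E\sum_iN_i\ge mM\ell/(512\rho^2)$.*

**Proof.** See Appendix B. □

**Part (i).** Uniform weights give $T^*\le2M/\rho^2$. The alternative with all gaps equal to $\rho/\sqrt M$ gives $T^*\ge cM/\rho^2$. The upper bound on $V$ is Theorem 2.

The interval $I$ is symmetric about $1/2$, so $r=0$. For $S\in\mathcal F$, the instance $\mathbf p+\rho|S|^{-1/2}\mathbf 1_S$ lies in $I^M$ and is an alternative. Every design of level $\delta$ therefore satisfies (9), and Theorem 1 gives $V\ge c\,mT^*\ell$. We also have $V\ge cT^*\ell$. The claim follows because

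$$m\ge\log_2\min\{M/\ell,\ b^2M/\rho^2\}-2.$$

**Part (ii).** Take $\rho=b$ and $\mathcal F':=\mathcal F\cup\{[M]\}$. The first problem asks whether

$$\sum_{i\in S}(q_i-p_i)\ge b\sqrt{|S|}\qquad\text{for some }S\in\mathcal F'.$$

The second asks the same question with $|q_i-p_i|$ in place of $q_i-p_i$. Their alternatives have the same gap vectors, each of norm at least $b$ by Cauchy–Schwarz. As in part (i), $T^*\asymp M$ for both problems, and $V\asymp M\ell\log(2+M/\ell)$ for the second.

For the first problem, proceed in rounds $j=1,2,\dots$. In round $j$, compute means $\hat q_i$ from $\lceil8jb^{-2}\log(4|\mathcal F'|/\delta)\rceil$ fresh pulls of each arm. Answer "no" if

$$|S|^{-1/2}\sum_{i\in S}(\hat q_i-p_i)<b/2\qquad\text{for all }S\in\mathcal F',$$

and continue otherwise.

Each statistic deviates from its mean by $b/2$ in a given direction with probability at most $(\delta/(4|\mathcal F'|))^j$. Under an alternative, one fixed statistic has mean at least $b$, so the total error probability is at most $\delta$. Under $\mathbf p$, each round stops with probability at least $3/4$. Hence $V\le CM\log(4|\mathcal F'|/\delta)=O(M\ell)$, using $M\le1/\delta$. Theorem 2 gives the matching lower bound.

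## 5. Conclusion

For instances with a unique correct answer, we have shown that a gap-based argument gives the best possible lower bound, up to constants, whenever the rigidity is at most $\log(1/\delta)$. We have also determined the worst-case loss of the divergence-based bound over all problems.

Our results do not determine $V$ up to constants at larger rigidity, where Theorem 3(ii) shows that more than the gaps must be used. They also leave a difference between $\delta$ and $\delta^{1/4}$ when several answers are correct, and they do not cover Bernoulli means approaching zero or one. Finally, they concern the benchmark (1). A single algorithm that is not tuned to $\mathbf p$ may need more pulls.

## Appendix A. Proof of Proposition 1 (Compensating the Likelihood Ratio)

**Case 1: $i\in J$.** The latent observations are the rewards themselves. With $q:=p_i+v_i$, a direct calculation gives

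$$\gamma:=\mathbb E_{\mathbf p}\Big[\frac1{L_i(1)}\Big]=\begin{cases}e^{v_i^2}&\text{(Gaussian)},\\ 1+\dfrac{v_i^2}{q(1-q)}&\text{(Bernoulli)}.\end{cases}$$

Then $Z_i(t):=\gamma^{-t}/L_i(t)$ is a martingale, and $L_i(t)Z_i(t)=\gamma^{-t}\ge e^{-Ctv_i^2}$.

**Case 2: $i\notin J$.** We may assume that $v_i\ne0$. We first generate the rewards from variables $Y_1,Y_2,\dots$ that are $\mathcal N(0,1)$ when the mean is $p_i$, and $\mathcal N(\pm\theta,1)$ when it is $p_i\pm|v_i|$, where $\theta\le C|v_i|$.

For Gaussian rewards, subtract $p_i$ and take $\theta=|v_i|$.

For Bernoulli rewards, put $\omega:=\min\{p_i,1-p_i\}$. Using an independent coin, let the reward be $\mathbf 1\{Y_t>0\}$ with probability $2\omega$, and $\mathbf 1\{p_i>1/2\}$ otherwise. If $Y_t\sim\mathcal N(\pm\theta,1)$, the reward has mean $p_i\pm\omega(2\Phi(\theta)-1)$, where $\Phi$ is the standard normal distribution function. We therefore take

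$$\theta:=\Phi^{-1}\Big(\frac12+\frac{|v_i|}{2\omega}\Big).$$

Since $p_i\pm v_i\in I$, we have $|v_i|\le\omega-a$, so the argument of $\Phi^{-1}$ is at most $1-a$. The function $\Phi^{-1}$ is Lipschitz on $[1/2,1-a]$ and $\omega\ge a$, so $\theta\le C|v_i|$. The coins have the same law under all hypotheses and do not affect the likelihood ratio.

Write $s:=\theta(Y_1+\dots+Y_t)$ and $x:=t\theta^2$. Averaging over the two signs gives

$$L_i(t)=e^{-x/2}\cosh s.$$

Under $\mathbb P_{\mathbf p}$, the Hermite polynomials $s^2-x$ and $s^4-6s^2x+3x^2$ are martingales in $t$. Hence so is

$$P(t):=1-\tfrac12(s^2-x)+\tfrac12(s^4-6s^2x+3x^2).$$

Define $Z_i(t):=P(\min\{t,t_0\})$, where $t_0:=\lfloor1/(6\theta^2)\rfloor$. There are two sub-cases.

(i) Suppose that $t\le t_0$, so that $x\le1/6$. Since $6s^2x\le s^4/2+18x^2$,

$$P(t)\ge\Big(1-\frac{s^2}2+\frac{s^4}4\Big)+\frac x2-\frac{15}2x^2\ge\frac34-\frac{15}{72}\ge\frac12.\tag{A1}$$

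In particular, $Z_i\ge1/2$ at all times. Next, $1/\cosh s\le1/(1+s^2/2)\le1-s^2/2+s^4/4$, and $e^{x/2}-1\le x/2+x^2/4$. Combining these with (A1),

$$\frac1{L_i(t)}\le\frac1{\cosh s}+e^{x/2}-1\le P(t)+8x^2\le P(t)(1+16x^2).$$

Thus $L_i(t)Z_i(t)\ge e^{-16x^2}=e^{-16\psi(x)}$.

(ii) Suppose that $t>t_0$, so that $x>1/6$. Then $L_i(t)Z_i(t)\ge\frac12e^{-x/2}$. Moreover, $\log2+x/2\le28\psi(x)$ for all $x\ge1/6$.

In both sub-cases, $L_i(t)Z_i(t)\ge e^{-28\psi(t\theta^2)}$. The proposition follows from $\theta\le C|v_i|$ and (7).

## Appendix B. Proof of Lemma 2 (Paying for Each Sparsity Level)

We may assume that $m\ge1$, in which case $m,\ell\le M$ and $M\ge2$. For $\mathbf y\in[0,\infty)^M$, write

$$f_{\mathbf y}(S):=\exp\Big(-\sum_{i\in S}\psi(y_i/|S|)\Big).$$

Call $\mathbf y$ a *grid vector* if its entries are multiples of $1/256$ and $\sum_iy_i\le mM\ell/128$. There are at most $(2mM\ell+1)^M\le e^{2M^2}$ grid vectors.

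Draw $k$ uniformly from $\mathcal K$, and then draw $S$ uniformly among the sets of size $k$. We claim that every grid vector satisfies

$$\mathbb E[f_{\mathbf y}(S)]\ge\delta^{1/4}/2.\tag{A2}$$

To prove this, define

$$h_k:=\frac kM\sum_i\min\{1,(y_i/k)^2\}.$$

For any $y\ge0$, the sum of $k\min\{1,(y/k)^2\}$ over all powers of two is at most $4y$. Hence $\sum_{k\in\mathcal K}h_k\le m\ell/32$, and at least half of the $k\in\mathcal K$ satisfy $h_k\le\ell/16$.

Fix such a $k$. Call arm $i$ *deep* if $y_i\ge k$, and let $\phi$ be the fraction of deep arms. They contribute $k\phi$ to $h_k$. Since $k\ge\ell$, we have $\phi\le1/16$. Since $k\le M/2$, the set $S$ avoids all deep arms with probability

$$\prod_{j=0}^{k-1}\Big(1-\frac{\phi M}{M-j}\Big)\ge(1-2\phi)^k\ge e^{-4k\phi}.$$

Given this event, each remaining arm lies in $S$ with probability at most $2k/M$. The conditional expectation of $\sum_{i\in S}\psi(y_i/k)$ is therefore at most $2(h_k-k\phi)$. By Jensen's inequality, $\mathbb E[f_{\mathbf y}(S)\mid k]\ge e^{-4h_k}\ge\delta^{1/4}$, which proves (A2).

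Let $\mathcal F$ consist of $K:=\lceil64M^2/\delta\rceil$ independent draws of $S$, counted with multiplicity. Since $0\le f_{\mathbf y}\le1$, the multiplicative Chernoff bound shows that the average of $f_{\mathbf y}$ over $\mathcal F$ is below $\delta^{1/4}/4$ with probability at most $e^{-K\delta^{1/4}/16}\le e^{-4M^2}$. By a union bound, we can fix $\mathcal F$ so that this average is at least $\delta^{1/4}/4$ for every grid vector.

Now suppose that $\mathbb E\sum_iN_i<mM\ell/(512\rho^2)$. With probability greater than $1/2$, we have $\sum_i\rho^2N_i\le mM\ell/256$. On this event, rounding the entries of $\rho^2\mathbf N$ up to multiples of $1/256$ produces a grid vector, and can only decrease $f$. The average over $\mathcal F$ of the left side of (9) therefore exceeds $\delta^{1/4}/8\ge\delta$, which contradicts (9).

## Appendix C. Proofs of the Corollaries

**Proof of Corollary 1.** For the lower bound, let $\mu$ satisfy $u^2\mu[\Delta_i\ge u]\le\beta$ for all $i$ and $u$. For every $n\ge0$,

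$$\mathbb E_\mu\min\{1,\psi(n\Delta_i^2)\}=\int_0^1\mu[n\Delta_i^2\ge\sqrt y]\,dy\le\int_0^1\frac{\beta n}{\sqrt y}\,dy=2\beta n.$$

Average (4) over $\mu$, and use $1-e^{-\sum_iz_i}\le\sum_i\min\{1,z_i\}$ for $z_i\ge0$. This gives $1-\delta\le2\beta\,\mathbb E\sum_iN_i$ for every design of level $\delta$. Letting $\beta\downarrow1/W$ yields $G\ge W/4$.

For the upper bound, assume that $W<\infty$. Call $(i,u)$ a *probe* if $u\in[1/(2\sqrt W),1]$ is an integer power of two. Consider the game in which this probe earns $u^2\mathbf 1\{\Delta_i(\mathbf q)\ge u\}$ against $\mathbf q\in\mathrm{Alt}(\mathbf p)$. There are finitely many probes and finitely many distinct payoff vectors. By the definition of $W$, and by rounding $u$ down, some probe earns at least $1/(4W)$ against any given $\mu$. The minimax theorem gives a distribution $\nu$ on probes that earns at least $1/(4W)$ against every alternative.

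Independently for each probe, draw a Poisson number of copies with mean $8W\ell\,u^2\nu(i,u)$. Let $N_i$ be the sum of $u^{-2}$ over the copies on arm $i$, so that $\mathbb E\sum_iN_i=8W\ell$. For any alternative, the number $H$ of copies with $u\le\Delta_i$ is Poisson with mean at least $2\ell$, and $\sum_i\psi(N_i\Delta_i^2)\ge H$. Since $\mathbb E[e^{-H}]\le e^{-2\ell(1-1/e)}\le\delta$, the design has level $\delta$. The last statement of the corollary follows from Theorem 1. □

**Proof of Corollary 2.** Let $\mathbf q$ be an alternative, and put $p'_i:=p_{\pi_{\mathbf q}(i)}$. The rearrangement inequality gives $\|\mathbf p'-\mathbf q\|_2\le\|\mathbf p-\mathbf q\|_2$. Hence $b/24\le\|\mathbf p'-\mathbf p\|_2\le2\|\mathbf q-\mathbf p\|_2$. It follows that $T^*\le CM$, and Theorem 2 gives the upper bound on $V$.

Let $E$ be the set of even indices in $(M/3,2M/3]$, so that $cM\le|E|\le M/3$. For a non-empty $S\subseteq E$, put $d:=M/(3\sqrt{|S|})\in[2,M/3]$. Move each arm of $S$ by $\pm db/M=\pm b/(3\sqrt{|S|})$, with arbitrary signs. The result lies in $I^M$.

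An arm that moves up is overtaken by no arm that was below it, and it passes at least $(d-1)/2\ge d/8$ odd arms. The same holds in reverse for an arm that moves down. The Spearman distance is thus at least $|S|d^2/64=(M/24)^2$, so all these instances are alternatives. Taking $S=E$ shows that $T^*\ge cM$.

Restricting $\mathcal P$ to $\mathbf p$ and these instances cannot increase $V$, and makes the rigidity zero. Apply Theorem 1, and apply Lemma 2 to the arms in $E$ with $\rho=b/3$. Together with $V\ge cT^*\ell$, this gives $V\ge cM\ell\log(2+M/\ell)$. □

## Appendix D. Differences in Analysis Techniques

We indicate which ingredients come from earlier work, and how they are used differently here:

- The pathwise change of measure follows [1,9]. Those works change one arm at a time and control the fluctuations with Kolmogorov's maximal inequality. Proposition 1 uses a compensating martingale instead. This multiplies across any number of adaptively sampled arms, and it constrains the joint law of the sample counts. The bound (3) constrains only their means.
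- Averaging over independent signs is classical in non-adaptive signal detection [16], as is the use of Hermite martingales to control stopped random walks. Here they are combined to show that the quadratic cost $\psi(x)=x^2$ at small sample sizes survives adaptive sampling.
- Sampling at random depths is a form of Levin's work investment strategy [17]. Related multi-depth schemes for particular bandit problems appear in [4,12].
- The quantity $V$ is a noisy analogue of Aaronson's randomized certificate complexity [18], which is also governed by a covering linear program. In that setting all changes have the same size, so the distinction between $T^*$ and $W$ does not arise.
- Rigidity is related to the rank of an identification problem [11], which counts the arms needed to describe each piece of the alternative set. Rigidity counts only the arms whose direction of change is constrained.
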